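# How to Filter Without Randomization When the Feedback Is Imperfect

Claude

*Autonomous unpublished manuscript*

***Abstract*—Weissman showed that an antagonist who sees the past outputs of a noisy channel can defeat every deterministic filter, and asked whether this persists when the feedback is noisy. We answer the question for finite alphabets, a known feedback link, and a known channel of full row rank. For a memoryless channel and any memoryless link that does not involve the filter's estimates, we find a single-letter formula for the price of determinism. A deterministic filter competes with any finite class $\mathcal G$ up to this price plus $O(\sqrt{\ln(2|\mathcal G|)/n})$, and the price cannot be lowered for the symbol-by-symbol class. It is zero exactly when one decision rule is optimal for all the inputs whose outputs the link always reveals. For channels with finite output memory and strictly positive links of this kind, the regret against every finite class vanishes, but it can decay as slowly as $1/\ln n$. We then let the link carry the filter's estimates as well. For every memoryless channel and link we determine the limiting regret against the symbol-by-symbol class, and we give a sufficient condition for competing with every finite class. For example, suppose that the loss is Hamming and the antagonist sees exactly the estimates. Deterministic competition is then possible on the binary symmetric channel and on no other strictly positive $2\times2$ channel. On the binary erasure channel it is possible exactly when the erasure probability is at most $2/3$.**

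***Index Terms*—Compound sequential decisions, derandomization, noisy feedback, purification, universal filtering.**

## I. Introduction

Robbins's compound decision problem [10] asks for estimates of a noise-corrupted sequence that are nearly as accurate as those of the best fixed symbol-by-symbol rule. Samuel [11] achieved this causally with randomized schemes, and Van Ryzin [13] with deterministic ones. Weissman, Ordentlich, Weinberger, Somekh-Baruch and Merhav [16] constructed a randomized filter that competes with any finite class of filters. In all of these works the clean sequence is fixed before the noise is drawn.

Vardeman [14] observed that Van Ryzin's filter fails if the clean sequence may react to past channel outputs. Weissman [15] proved that, on the binary symmetric channel (BSC), every deterministic filter fails against such a "well-informed antagonist." He also proved that a randomized filter succeeds, even on channels with finite output memory. He closed by asking what happens when the antagonist's feedback is noisy. This is the realistic case in his motivating example of a target evading a tracker. That example suggests a second question, since a target that cannot read the tracker's sensor may still see where the tracker is pointing.

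We treat both questions in one model, in which the antagonist observes the game through a memoryless link.

1. For memoryless channels and links that do not involve the estimates, we determine the worst-case limiting regret of deterministic filters over all finite reference classes. We also determine when it is zero (Theorem 1).
2. For every channel with memory allowed in [15], and every strictly positive link that does not involve the estimates, randomization is unnecessary. The regret may nevertheless be of order $1/\ln n$, against $1/\sqrt n$ for randomized filters (Theorem 2).
3. For memoryless channels and arbitrary memoryless links, we determine the limiting regret against the symbol-by-symbol class, and give a condition for competing with all finite classes (Theorem 3). The condition is sharp for the standard examples (Corollary 1).

A deterministic filter can be unpredictable only through the channel noise that the antagonist has not learned. The antagonist controls the supply of this noise through its inputs, and the filter sees neither the inputs nor the feedback. Visible estimates also spend the supply, even when the filter merely follows a reference filter that depends on the past. We show that $O(\ln n)$ hidden bits suffice to recover the martingale bound that true randomization would give. We then construct filters that either maintain these bits or do not need them.

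Several of the ideas have earlier sources. The conjecture that randomization is unnecessary when there is no feedback appears in [15], following [16]. Replacing randomization by private information is known as purification [2], [6], and our use of a random choice with a union bound is in the spirit of [1]. The entropy accounting comes from repeated games with limited randomness, studied by Neyman and Okada [9], Gossner and Vieille [8], Gossner and Tomala [7], and Valizadeh and Gohari [12]. Theirs are the results closest to Theorem 3. In their models the payoff is a scalar, and the opponent does not control the supply of entropy. We also use the loss estimates of [15], [16] and Blackwell's approachability method [3].

Section II defines the game and proves the lower bound. Section III states the main results. Section IV collects two tools from prediction, and Section V proves the derandomization lemma. Section VI constructs the filters, and Section VII concludes. The remaining proofs are in the Appendix.

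## II. The Partially Informed Antagonist

### A. The Game

The alphabets $\mathcal X,\mathcal Z,\hat{\mathcal X},\mathcal Y$ are finite, $|\mathcal X|\ge2$, and the horizon is $n\ge2$. The channel matrix $\Pi(x,z)$ has full row rank. The loss $\Lambda(x,\hat x)$ takes values in $[0,1]$. Entropies are in nats. Inequalities between vectors in $\mathbb R^{\mathcal X}$, and the addition of a scalar to a vector, are understood coordinatewise.

A *rule* is a map $s:\mathcal Z\to\hat{\mathcal X}$, and $\mathcal S$ is the set of rules. Put

$$\rho(s)[x]=\sum_z\Pi(x,z)\Lambda(x,s(z)),$$

and extend $\rho$ linearly to distributions on $\mathcal S$. A rule, or a distribution on rules, is *Bayes* for a distribution $p$ on $\mathcal X$ if it minimizes $p\cdot\rho$.

A *deterministic filter* is a sequence of maps $s_t:\mathcal Z^{t-1}\to\mathcal S$. A *link* is a kernel $V(y|x,z,\hat x)$. It is an *output link* if it does not depend on $\hat x$. Both sides know the channel and the link, and the antagonist knows the filter. Round $t$ proceeds as follows.

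- **Antagonist:** chooses $X_t$ from $Y^{t-1}$ and private randomness.
- **Channel:** draws $Z_t$ from $\Pi(X_t,\cdot)$.
- **Filter:** outputs $\hat X_t=S_t(Z_t)$, where $S_t=s_t(Z^{t-1})$.
- **Link:** draws $Y_t$ from $V(\cdot|X_t,Z_t,\hat X_t)$ and shows it to the antagonist only.

Taking $Y_t=Z_t$ gives the well-informed antagonist. A constant $Y_t$ gives the individual sequence setting.

As in [15], a reference filter $\theta$ may use fresh randomization in each round. It is described by the distribution $\lambda_t^\theta=\lambda_t^\theta(Z^{t-1})$ of the rule that it applies to $Z_t$. The minimax regret of deterministic filters against a finite class $\mathcal G$ is

$$R_n(\mathcal G)=\min_{\{s_t\}}\ \sup_{\text{antagonists}}\ \max_{\theta\in\mathcal G}\ \frac1nE\sum_{t=1}^n\big(\rho(S_t)-\rho(\lambda^\theta_t)\big)[X_t].$$

The normalized expectation is the difference between the expected per-symbol losses of the two filters. We write $\mathcal G_s$ for the symbol-by-symbol class, whose members each apply one fixed rule. By conditioning on its private randomness, we may always assume that the antagonist is deterministic.

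### B. Two Ways to Defeat a Deterministic Filter

Let $W_s(z,y|x)=\Pi(x,z)V(y|x,z,s(z))$. Given an input $x$ and a distribution $q$ on $\mathcal S$, draw $S\sim q$ and $(Z,Y)\sim W_S(\cdot,\cdot|x)$. Define the *entropy deficit*

$$D(q)[x]=H(Y)-H(Z,Y|S)=I(S;Y)-H(Z|S,Y).$$

This is what the antagonist learns about the rule, minus the new noise that remains hidden. For a single rule, $D(s)\le0$. Let

$$T(s)=\{x:D(s)[x]=0\}.$$

These are the *transparent* inputs, for which $Y$ determines $Z$. With $\lambda$ and $q$ ranging over distributions on $\mathcal S$, and with $\max\emptyset=-\infty$, define

$$\Delta=\max\Big\{0,\ \max_\lambda\min_{s}\max_{x\in T(s)}\big(\rho(s)-\rho(\lambda)\big)[x]\Big\},\tag{1}$$

$$\Gamma=\sup_{\lambda,\ \mu\ge0}\ \min_q\max_x\big(\rho(q)-\rho(\lambda)+\mu D(q)\big)[x].\tag{2}$$

Taking $\mu=0$ and a $\lambda$ that is optimal for one input shows that $\Gamma\ge0$.

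*Proposition 1:* For every link and every $n$, $R_n(\mathcal G_s)\ge\max\{\Delta,\Gamma\}$.

*Proof:* Fix a deterministic filter. Its regret against $\mathcal G_s$ is at least its excess loss over any fixed mixture $\lambda$.

Fix $\lambda$ and $\mu$. In round $t$ the antagonist computes the conditional law $q_t$ of $S_t$ given $Y^{t-1}$. It then plays an input that maximizes $(\rho(q_t)-\rho(\lambda)+\mu D(q_t))[x]$. By the chain rule,

$$\sum_tE\,D(q_t)[X_t]=H(Y^n)-H(Z^n,Y^n)\le0.$$

Since $E\rho(S_t)[X_t]=E\rho(q_t)[X_t]$, the regret is at least the min–max in (2). Taking the supremum over $\lambda$ and $\mu$ gives $\Gamma$.

If $\Delta>0$, then no $T(s)$ is empty. Take a maximizing $\lambda$ in (1). An antagonist who knows $Z^{t-1}$ knows $S_t$, and can play an input in $T(S_t)$ with excess loss at least $\Delta$. The feedback then reveals $Z_t$, so it can do this in every round. ∎

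## III. Filtering Without Randomization

For an output link, $D(q)\le0$ for every $q$, so $\Gamma=0$. The set $T(s)=T$ then does not depend on $s$. Below, $\ell_{\max}$ is the range of the loss estimates of [15], which are recalled in Section IV.

*Theorem 1:* Let the channel be memoryless and let $V$ be an output link. Let $w$ be the smallest positive value of $\Pi(x,z)V(y|x,z)$.

1. For every finite class $\mathcal G$ and every $n$,
$$R_n(\mathcal G)\le\Delta+\ell_{\max}\sqrt{\frac{\ln|\mathcal G|}{2n}}+\frac C{\sqrt n}+\frac{2\lceil6\log_2n\rceil}{wn},\tag{3}$$
where $C$ depends only on $\Pi$ and the alphabet sizes. In particular, $R_n(\mathcal G_s)\to\Delta$.
2. $\Delta=0$ if and only if, for every $z$, the functions $\Lambda(x,\cdot)$ with $x\in T$ and $\Pi(x,z)>0$ have a common minimizer.

The channels with memory in [15] have a *state* $\sigma=Z_{t-l}^{t-1}$, whose initial value is known. Each state has its own matrix $\Pi_\sigma$ of full row rank. The game and the regret are defined as before, with $\Pi_\sigma$ and $\rho_\sigma$ in place of $\Pi$ and $\rho$.

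*Theorem 2:* Consider such a channel and an output link whose entries are all positive. There is a constant $C$, independent of $n$ and $\mathcal G$, such that:

1. $R_n(\mathcal G)\le\ell_{\max}\sqrt{\ln|\mathcal G|/(2n)}+C/\ln n$ for every finite $\mathcal G$.
2. If no row of any $\Pi_\sigma$ is a point mass, then $C/\ln n$ may be replaced by $C/\sqrt n$.

Moreover:

3. There are such a channel with $l=1$, such a link, and a class of two filters, for which $R_n(\mathcal G)=\Omega(1/\ln n)$ under Hamming loss.

We now return to memoryless channels and allow any link. For a kernel $Q(y|x)$, put

$$\gamma_Q(s)[x]=\sum_{z,y}W_s(z,y|x)\ln\frac{W_s(z,y|x)}{Q(y|x)},$$

and extend $\gamma_Q$ linearly. The difference $(\gamma_Q(q)-D(q))[x]$ is the relative entropy of the law of $Y$ with respect to $Q(\cdot|x)$.

*Theorem 3:* Let the channel be memoryless and the link arbitrary.

1. $\lim_nR_n(\mathcal G_s)=\max\{\Delta,\Gamma\}$.
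2. Suppose that $T(s_0)=\emptyset$ for some rule $s_0$. Suppose also that there is a strictly positive kernel $Q$ such that every $p$ has a Bayes rule $s$ with $p\cdot\gamma_Q(s)\le0$. Then there is a constant $C$ such that
$$R_n(\mathcal G)\le C\sqrt{\frac{\ln(2n|\mathcal G|)}n}\quad\text{for all }n\text{ and all finite }\mathcal G.\tag{4}$$

We say that deterministic filters *succeed* if (4) holds, and that they *fail* if $\inf_nR_n(\mathcal G_s)>0$.

*Corollary 1:* Let the channel be memoryless and let $Y_t=\hat X_t$.

1. Suppose that $\Pi>0$, $\hat{\mathcal X}=\mathcal Z$, and $\Lambda(x,\hat x)=c(x)-\beta\ln\Pi(x,\hat x)$ for some $\beta>0$. Then deterministic filters succeed.
2. Suppose that $\mathcal X=\mathcal Z=\hat{\mathcal X}$, the loss is Hamming, $\Pi>0$, and
$$\Pi(x,z)\Pi(u,u)>\Pi(x,u)\Pi(u,z)\quad\text{whenever }u\notin\{x,z\}.\tag{5}$$
Then deterministic filters succeed if all off-diagonal entries of $\Pi$ are equal, and fail otherwise.
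3. Suppose that $\mathcal X=\hat{\mathcal X}=\{0,1\}$, the loss is Hamming, and an involution of $\mathcal Z$ exchanges the two rows of $\Pi$. Let $P_e=\frac12\sum_z\min_x\Pi(x,z)$, and let $H_b$ be the binary entropy function. Then deterministic filters succeed if $H_b(P_e)\le H(Z|X)$, and fail otherwise.

*Remarks:*

- Under Hamming loss, part 2 of Theorem 1 says that randomization is needed exactly when two transparent inputs can produce the same output.
- For the BSC with crossover probability $0<\delta<1/2$, Hamming loss and noiseless feedback, $\Delta=\delta(1-\delta)$. Indeed, by domination and symmetry we may take $\lambda$ to have weight $u$ on the identity rule and $1-u$ on the constant rule $0$. The inner min–max in (1) is then $\min\{(1-u)\delta,\,u(1-\delta)\}$. Thus the lower bound of [15, Proposition 1] is asymptotically tight.
- If the link in that example flips $Z_t$ with probability $\varepsilon\in(0,1/2]$, then $\Delta=0$ and $w=\delta\varepsilon$. By (3), the regret against a fixed class vanishes even when $\varepsilon$ depends on $n$, provided that $n\varepsilon/\ln n\to\infty$. If $n\varepsilon\to0$, an antagonist who trusts the link still forces regret $\delta(1-\delta)-o(1)$.
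- A constant link is covered by Theorems 1 and 2. They therefore include the individual sequence conjecture of [15].
- For a strictly positive $2\times2$ channel, (5) holds after relabeling the outputs if necessary. For the erasure channel with erasure probability $a<1$, the condition in part 3 is $H_b(a/2)\le H_b(a)$, that is, $a\le2/3$.
- Fano's inequality explains the special position of the BSC. A filter with error rate at most $\delta$ reveals at most $H_b(\delta)$ nats per round to someone who knows the inputs. This is exactly what the channel supplies.
- Our filters depend on $n$ and $\mathcal G$. They can be found by a finite search, but we make no claim of computational efficiency.

## IV. Prediction From Noisy Observations

By full row rank there are vectors $h_\sigma(z)\in\mathbb R^{\mathcal X}$ such that $\sum_z\Pi_\sigma(x,z)h_\sigma(z)$ is the unit vector at $x$. We suppress $\sigma$, which is always the current state. If the vectors $v_i$ are bounded and determined by the rounds before $i$, then

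$$\sum_{i\le t}\big(h(Z_i)\cdot v_i-v_i[X_i]\big)\quad\text{is a martingale with bounded increments.}\tag{6}$$

We use two standard facts about the maximal absolute value of such a martingale over $n$ rounds. By Doob's inequality its mean is $O(\sqrt n)$. By the maximal Hoeffding–Azuma inequality it is $O(\sqrt{n\ln(2/\alpha)})$ with probability at least $1-\alpha$.

Let $\ell_t(s)=h(Z_t)\cdot\rho(s)$. Let $\ell_{\max}$ be the difference between its largest and smallest possible values. The first tool is the regret bound for exponential weighting [4, Theorem 2.2], as used in [15], [16].

*Lemma 1:* For every finite $\mathcal G$ there are distributions $q_t=q_t(Z^{t-1})$ on $\mathcal S$ such that, for every output sequence,

$$\sum_{t=1}^n\ell_t(q_t)-\min_{\theta\in\mathcal G}\sum_{t=1}^n\ell_t(\lambda_t^\theta)\le\ell_{\max}\sqrt{\tfrac n2\ln|\mathcal G|}.$$

The second tool is a form of Blackwell's theorem. We need it only for memoryless channels.

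*Lemma 2:* Let $J$ be a finite set. Suppose that an action $u$ in round $t$ produces vectors $g_{t,j}(u)\in[-c,c]^{\mathcal X}$, $j\in J$, which may depend on $Z^{t-1}$. Suppose that in every round, for every distribution $\omega$ on $J$, some action satisfies $\sum_j\omega_jg_{t,j}(u)\le0$. Let $m=1$. If the vectors depend on neither $t$ nor $Z^{t-1}$, any $m\le n$ is allowed.

Then actions $u_t(Z^{t-1})$ can be chosen, constant on consecutive blocks of $m$ rounds, so that with probability at least $1-2/n$,

$$\max_{t\le n,\ j\in J}\ \sum_{i\le t}g_{i,j}(u_i)[X_i]\le C\sqrt{nm\ln(n|J|)}.$$

Here $C$ depends only on $c$ and $\Pi$.

*Proof:* Let $G_{t,j}=\sum_{i\le t}h(Z_i)\cdot g_{i,j}(u_i)$. Its increments are bounded by some $c'$. Put $\eta=\sqrt{\ln(n|J|)/(nm)}$. If $\eta mc'>1$, the claim is trivial with $C=cc'$, so assume otherwise.

Let $\Phi_t=\sum_je^{\eta G_{t,j}}$ and $\omega_{t,j}=e^{\eta G_{t,j}}/\Phi_t$. At the start of each block, choose the action that the hypothesis provides for the current weights. Within a block each weight changes by a factor of at most $e^{2\eta mc'}$. Hence $\sum_j\omega_{t-1,j}g_{t,j}(u_t)\le C\eta m$ in every round.

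By (6) and the inequality $e^a\le1+a+a^2$ for $|a|\le1$, the conditional mean of $\Phi_t$ is at most $(1+C\eta^2m)\Phi_{t-1}$. The maximal inequality for nonnegative supermartingales now gives

$$\max_t\Phi_t\le n|J|e^{C\eta^2mn}$$

with probability at least $1-1/n$. Taking logarithms gives the required bound for $G_{t,j}$. It transfers to the true sums by (6) and a union bound over $J$. ∎

The proof uses nothing about the inputs except (6). The procedure may therefore be started at a stopping time of the output sequence, and abandoned at any time.

## V. From Randomized Rules to Deterministic Ones

Fix the first $t$ maps of a deterministic filter. Let $\pi(z^t|x^t,y^t)$ be the distribution on $\mathcal Z^t$ proportional to

$$\prod_{i\le t}W_{s_i(z^{i-1})}(z_i,y_i|x_i).$$

If the channel has memory, each factor is evaluated in the appropriate state. Under *every* antagonist, $\pi$ is the conditional law of $Z^t$ given $(X^{t+1},Y^t)$. We say that $Z^t$ is *hidden* if

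$$\pi(Z^t|X^t,Y^t)\le n^{-6}.$$

The filter need not know whether this event has occurred.

*Lemma 3:* Let $n\ge n_0$, where $n_0$ depends only on $|\mathcal X||\mathcal Y|$. Suppose that, once $s_1,\dots,s_{t-1}$ have been fixed, we are given:

- a target distribution $q_t(z^{t-1})$ on $\mathcal S$; and
- two tests $a_{t,j}(s)\in[-1,1]$, $j=1,2$, which may depend on $(x^t,y^{t-1},z^{t-1})$.

Extend the tests linearly and put

$$M_{t,j}=\sum_{i\le t}1\{Z^{i-1}\text{ is hidden}\}\big(a_{i,j}(S_i)-a_{i,j}(q_i)\big).$$

Then the maps $s_t$ can be chosen, with $s_t(z^{t-1})$ in the support of $q_t(z^{t-1})$, so that for every antagonist, both values of $j$, and every integer $u\ge1$,

$$P\Big(\max_{t\le n}M_{t,j}\ge u\sqrt n\Big)\le e^{-u^2/2}+\frac1n.\tag{7}$$

In particular, $E\max_{0\le t\le n}M_{t,j}=O(\sqrt n)$.

*Proof:* Since $M_{t,j}\le2n$, only $u\le2\sqrt n$ matters. For each pair $(j,u)$, put $\eta=u/\sqrt n$ and define a potential as follows. Let $\Psi_t=1$ if $M_{i,j}\ge u\sqrt n$ for some $i<t$. Otherwise let

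$$\Psi_t=\min\Big\{1,\ \exp\big(\eta(M_{t,j}-u\sqrt n)+\eta^2(n-t)/2\big)\Big\}.$$

Then $\Psi_0=e^{-u^2/2}$, and $\Psi_n=1$ on the event in (7).

Suppose that the maps before round $t$ are fixed. For each $(x^t,y^{t-1})$, regard $\Psi_t=\Psi_t(z^{t-1},s)$ as a function of the past outputs and of the rule used in round $t$. Hoeffding's lemma and the concavity of $\min\{1,\cdot\}$ give

$$\bar\Psi_t(z^{t-1}):=\sum_sq_t(z^{t-1})[s]\,\Psi_t(z^{t-1},s)\le\Psi_{t-1}.\tag{8}$$

Draw $s_t(z^{t-1})$ from $q_t(z^{t-1})$, independently for all $z^{t-1}$, and consider

$$\sum_{z^{t-1}}\pi(z^{t-1}|x^{t-1},y^{t-1})\Big(\Psi_t\big(z^{t-1},s_t(z^{t-1})\big)-\bar\Psi_t(z^{t-1})\Big).\tag{9}$$

The terms are independent and centered. A term vanishes unless $z^{t-1}$ is hidden, and the squared weights of the hidden sequences sum to at most $n^{-6}$. By Hoeffding's inequality, (9) exceeds $n^{-2}$ with probability at most $e^{-2n^2}$.

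There are at most $4\sqrt n(|\mathcal X||\mathcal Y|)^n$ feasible choices of $(j,u,x^t,y^{t-1})$. For $n\ge n_0$, some map $s_t$ therefore makes all the sums (9) at most $n^{-2}$. Fix such a map and proceed to the next round.

By (8), every antagonist now has $E\Psi_t\le E\Psi_{t-1}+n^{-2}$. Summing over $t$ proves (7). Summing (7) over $u\le2\sqrt n$ proves the last assertion. ∎

## VI. The Competing Filters

### A. Output Links

In this subsection the channel may have memory.

Divide time into windows of $m$ rounds. The *likelihood* of an output string in a window is the product of the factors $\Pi_\sigma(x,z)V(y|x,z)$. It is computed with the window's actual initial state, inputs and feedback. Call a completed window *ambiguous* if a different output string ends in the same state and has likelihood at least that of the true string.

Put $k=\lceil6\log_2n\rceil$. Let $\tau$ be the time at which the $k$th ambiguous window is completed, with $\tau=n$ if this never happens. We can substitute the alternative string in any subset of these $k$ windows. This gives $2^k$ distinct output sequences, each at least as likely as the true one. Hence

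$$Z^{t-1}\text{ is hidden whenever }\tau<t\le n.\tag{10}$$

The filter cannot observe $\tau$. The next proposition handles this by balancing the excess losses of two modes of operation. A similar balancing device is used in [5].

*Proposition 2:* Let some pairs $(\sigma,x)$ be designated *opaque*, and let $r\in[0,1]$. Suppose that for every $\sigma$ and $\lambda$ there is a *safe rule* $s$ with

$$\big(\rho_\sigma(s)-\rho_\sigma(\lambda)\big)[x]\le r\quad\text{whenever }(\sigma,x)\text{ is not opaque}.$$

Let $N$ be the number of opaque rounds up to time $\tau$. Then

$$R_n(\mathcal G)\le r+\ell_{\max}\sqrt{\frac{\ln|\mathcal G|}{2n}}+\frac C{\sqrt n}+\frac2n\sup_{\text{antagonists}}EN,$$

where $C$ depends only on the channel and the alphabet sizes.

*Proof:* We may assume that $n\ge n_0$. Take $q_t$ from Lemma 1. In mode 1 the target in Lemma 3 is $q_t$. In mode 2 it is the point mass on a safe rule for $q_t$. Define

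$$A_t=\sum_{i\le t,\ \text{mode 1}}\big(\ell_i(S_i)-\ell_i(q_i)\big),\qquad B_t=\sum_{i\le t,\ \text{mode 2}}\big(\ell_i(S_i)-\ell_i(q_i)-r\big).$$

Let $A_t^*$ and $B_t^*$ be their running maxima, including time $0$. These are functions of $Z^t$. In round $t$, use mode 1 if $A^*_{t-1}\le B^*_{t-1}$, and mode 2 otherwise. Only the smaller maximum can increase, so

$$|A_t^*-B_t^*|\le c:=\ell_{\max}+1\quad\text{for all }t.$$

It follows that

$$A_n+B_n\le2A_n^*+c\le2B_\tau^*+2\max_{\tau\le t\le n}(A_t-A_\tau)+3c.\tag{11}$$

For $t\le\tau$, the safe rule property and (6) bound $B_t$ by $N$ plus a martingale with bounded increments. Thus $EB_\tau^*\le EN+C\sqrt n$.

In Lemma 3, use the test $a_t(s)=\rho(s)[X_t]\,1\{\text{mode 1},\ t>\tau\}$. The indicator is determined by the first $t-1$ rounds. By (10) and (6), for $t\ge\tau$ the difference $A_t-A_\tau$ equals $M_t$ plus a martingale with bounded increments. Its maximum therefore has mean $O(\sqrt n)$.

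Now (11) gives

$$E\sum_t\big(\ell_t(S_t)-\ell_t(q_t)\big)\le rn+2EN+C\sqrt n.$$

Lemma 1 and (6) complete the proof. ∎

*Proof of Theorem 1, part 1:* Take $m=1$ and $r=\Delta$, and call the inputs outside $T$ opaque. Safe rules exist by (1).

For an opaque $x$ there are $y$ and $z\ne z'$ with

$$0<\Pi(x,z)V(y|x,z)\le\Pi(x,z')V(y|x,z').$$

Each opaque round is therefore ambiguous with conditional probability at least $w$. At most $k$ rounds up to time $\tau$ are ambiguous, so $wEN\le k$. Proposition 2 gives (3), and Proposition 1 gives the limit. ∎

*Proof of Theorem 2, parts 1 and 2:* Call $(\sigma,x)$ opaque if $\Pi_\sigma(x,\cdot)$ is not a point mass. In each state the remaining inputs have distinct outputs, by full row rank. One rule is thus optimal for all of them, and we may take $r=0$.

Let $\nu=|\mathcal Z|^l$. Let $w\in(0,1/2]$ be a lower bound on the positive values of $\Pi_\sigma(x,z)V(y|x,z)$. Fix a deterministic antagonist. Call a full window *rich* if, given the history at its start, it has positive probability of containing at least $\nu$ opaque rounds.

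In a rich window, fix a continuation of positive probability with at least $\nu$ opaque rounds. Its feedback string determines its inputs. With these inputs fixed, at least $\nu+1$ output strings are possible: the given string, and one that first departs from it at each opaque round. Two of these strings end in the same state. Because the link is positive, both have likelihood at least $w^m$ with the given feedback string. If the less likely one occurs together with that feedback string, the window is ambiguous.

A rich window is thus ambiguous with conditional probability at least $w^m$. The expected number of rich windows up to time $\tau$ is therefore at most $kw^{-m}$. Counting rich windows, other full windows, and a final incomplete window gives

$$EN\le mkw^{-m}+\nu n/m+m.$$

For large $n$, take $m=\lfloor\ln n/(2\ln(1/w))\rfloor$. Then $EN=O(n/\ln n)$, which proves part 1.

For part 2, take $m=\nu$. Every full window is now rich, so the middle term is absent and $EN=O(\ln n)$. ∎

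### B. Links That Carry the Estimates

A hidden history can now become exposed again. The filter first builds a reserve of entropy. It then treats its own leakage as one more regret to be controlled.

*Proof of Theorem 3:* Proposition 1 gives the lower bound in part 1. We prove the two upper bounds together, for $n\ge n_0$.

For part 1, let $\mathcal G=\mathcal G_s$, $r=\max\{\Delta,\Gamma\}$ and $m=\lceil\sqrt n\rceil$, and fix $\varepsilon>0$. By compactness there is a finite set $\mathcal Q$ of positive kernels such that every $q$ has a $Q\in\mathcal Q$ with $\gamma_Q(q)\le D(q)+\varepsilon$.

For part 2, let $r=\varepsilon=0$, $m=1$ and $\mathcal Q=\{Q\}$.

In both cases put $\kappa=\sqrt{nm\ln(2n|\mathcal G|)}$. Let $d$ be the smallest positive value of $-D(s)[x]$, with $d=1$ if there is none. A threshold $b>0$ will be chosen below. Constants $C$ may depend on $\mathcal Q$, but not on $n$, $\mathcal G$ or $b$.

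*Phase 1.* Apply Lemma 2 with rules $s$ as the actions, and with the vectors

$$\rho(s)-\rho(\lambda_t^\theta)-r+D(s)/d,\qquad\theta\in\mathcal G.\tag{12}$$

In part 2, allow only the action $s_0$. Since $D(s)[x]/d\le-1$ outside $T(s)$, the hypothesis of the lemma follows from (1) in part 1, and from $T(s_0)=\emptyset$ in part 2.

The filter uses the selected rule. The phase ends at the first block boundary $\tau$ at which

$$-\sum_{i\le\tau}h(Z_i)\cdot D(S_i)\ge b.$$

If there is no such boundary, set $\tau=n$. During this phase let $Q_t(y|x)=\sum_zW_{S_t}(z,y|x)$, so that $\gamma_{Q_t}(S_t)=D(S_t)$.

*Phase 2.* Restart Lemma 2 with the pairs $(q,Q)$, $Q\in\mathcal Q$, as the actions. The vectors are

$$\gamma_Q(q)-\varepsilon\qquad\text{and}\qquad\rho(q)-\rho(\lambda_t^\theta)-r,\quad\theta\in\mathcal G.\tag{13}$$

To check the hypothesis, let $\omega$ be the weight of the first vector. Let $\lambda$ be the mixture of the $\lambda_t^\theta$ under the remaining weights, chosen arbitrarily if $\omega=1$. We need a pair with

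$$\omega\big(\gamma_Q(q)-\varepsilon\big)+(1-\omega)\big(\rho(q)-\rho(\lambda)-r\big)\le0.\tag{14}$$

In part 1, take $q$ from (2) with $\mu=\omega/(1-\omega)$, or take any single rule if $\omega=1$. Then take the corresponding $Q\in\mathcal Q$.

In part 2, the left side of (14) is affine in $q$. For each $p$, the assumed Bayes rule makes its inner product with $p$ nonpositive. The minimax theorem then gives (14).

Let $(q_t,Q_t)$ be the selected action. The filter is obtained from Lemma 3, with point-mass targets in phase 1 and targets $q_t$ in phase 2. The tests are zero in phase 1. In phase 2 they are $\rho(s)[X_t]$ and $\gamma_{Q_t}(s)[X_t]$, the latter divided by a constant so that it lies in $[-1,1]$.

*A bound on the posterior.* Let $K$ be the number of possible sequences $(Q_1,\dots,Q_n)$. In part 1, $\ln K\le C\sqrt n$. In part 2, $K\le n+1$.

Fix a deterministic antagonist, and let $P(y^t)$ be the law of $Y^t$. For each fixed sequence of kernels, $\prod_{i\le t}Q_i(y_i|x_i(y^{i-1}))$ is a distribution on $\mathcal Y^t$. Markov's inequality and a union bound show that, with probability at least $1-1/n$,

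$$\prod_{i\le t}Q_i(Y_i|X_i)\le n^2K\,P(Y^t)$$

for all $t$ and all $K$ sequences, including the realized one. On this event,

$$\pi(Z^t|X^t,Y^t)\le n^2Ke^{\iota_t},\qquad\text{where}\quad\iota_t=\sum_{i\le t}\ln\frac{W_{S_i}(Z_i,Y_i|X_i)}{Q_i(Y_i|X_i)}.\tag{15}$$

*The reserve is never exhausted.* With probability $1-O(1/n)$, (15) holds and each of the following is at most $C\kappa$ at all times:

- the absolute value of the martingale $\iota_t-\sum_{i\le t}\gamma_{Q_i}(S_i)[X_i]$;
- the absolute value of the martingale (6) with $v_i=D(S_i)$;
- the sums controlled by Lemma 2, in both phases;
- the two sums $M_{t,j}$ of Lemma 3, by (7) with $u=\lceil\sqrt{2\ln n}\rceil$.

Work on this event. Let $\tau\le t<n$, and suppose that $Z^i$ is hidden for all $\tau\le i<t$. Then

$$\begin{aligned}\iota_t&\le\sum_{i\le\tau}D(S_i)[X_i]+\sum_{\tau<i\le t}\gamma_{Q_i}(S_i)[X_i]+C\kappa\\&\le-b+\sum_{\tau<i\le t}\gamma_{Q_i}(q_i)[X_i]+C\kappa\\&\le-b+\varepsilon n+C_1\kappa.\end{aligned}$$

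The second line uses the stopping rule and the bound on $M_{t,2}$. The third uses the first vector in (13). The constant $C_1$ does not depend on $b$, so we may choose

$$b=\varepsilon n+C_1\kappa+\ln K+8\ln n.$$

Then (15) shows that $Z^t$ is hidden. By induction, the history is hidden throughout phase 2.

*The regret.* The stopping rule overshoots $b$ by at most $Cm\le C\kappa$. Hence $-\sum_{i\le\tau}D(S_i)[X_i]\le b+C\kappa$. By (12), the excess loss over any $\theta$ in phase 1 is at most $r\tau+b/d+C\kappa$. By (13) and the bound on $M_{n,1}$, the excess in phase 2 is at most $r(n-\tau)+C\kappa$. The exceptional event contributes $O(1)$ to the expectation. Therefore

$$R_n(\mathcal G)\le r+\frac\varepsilon d+\frac{C(\kappa+\ln K)}n.$$

In part 2 this is (4). In part 1, let $n\to\infty$ and then $\varepsilon\to0$, noting that $d$ does not depend on $\varepsilon$. ∎

## VII. Conclusion

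On a memoryless channel, the limiting regret of deterministic filters against the symbol-by-symbol class has exactly two sources. The antagonist can confine itself to inputs whose noise it learns completely, or it can make good estimation require more entropy than the channel supplies. With an output link only the first is available, and (1) is the worst-case limiting regret over all finite classes. On the BSC, any positive probability of a feedback error removes this regret.

Two cases remain unresolved here. When the link carries the estimates, we have not determined the worst case over all finite classes outside the condition of Theorem 3. When the channel has memory, we have treated only strictly positive output links. It would also be useful to replace the search in Lemma 3 by an efficient construction.

## Appendix

### A. Proof of Theorem 1, Part 2

The stated condition says that one rule minimizes $\rho(\cdot)[x]$ for all $x\in T$ at once. This clearly gives $\Delta=0$.

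Conversely, suppose that $\Delta=0$ and $T\ne\emptyset$, and restrict all vectors to $T$. Let $p$ be strictly positive on $T$. Suppose that two rules with different vectors both minimize $p\cdot\rho$. For each mixture $\lambda$ of the two, (1) gives a rule $s$ with $\rho(s)\le\rho(\lambda)$. The optimality of $\lambda$ forces $\rho(s)=\rho(\lambda)$. This is impossible, because there are infinitely many such vectors $\rho(\lambda)$ and only finitely many rules.

The minimizing vector is therefore unique for each positive $p$. It is then locally constant in $p$, and hence constant. Letting $p$ tend to each unit vector shows that it minimizes every coordinate. ∎

### B. Proof of Theorem 2, Part 3

Let $\mathcal X=\hat{\mathcal X}=\{0,1,*\}$ and $\mathcal Z=\{0,1,0^*,1^*\}$. The inputs $0$ and $1$ pass through a BSC with crossover probability $0<\delta<1/2$. The input $*$ repeats the bit of the previous output, marked with a star. Every $\Pi_\sigma$ has full row rank.

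The link reports the output with probability $1/2$, and otherwise reports a uniform element of $\mathcal Z$. Both reference filters map starred outputs to $*$. On unstarred outputs, one says $0$ and the other copies the output. Let $\lambda$ give them weights $1-\delta$ and $\delta$, respectively. Then

$$\rho(\lambda)[0]=\delta^2,\qquad\rho(\lambda)[1]=1-\delta+\delta^2,\qquad\rho(\lambda)[*]=0.$$

The antagonist follows each bit by $\lceil C\ln n\rceil$ stars and takes a majority vote on the feedback. For large enough $C$, all votes are correct with probability at least $1-1/n$. As long as they are, it knows the filter's rule in each bit round.

It plays $1$ if that rule maps both unstarred outputs to $0$, and plays $0$ otherwise. In either case the excess loss over $\lambda$ is at least $\delta(1-\delta)$. The excess in star rounds is nonnegative. Hence, for large $n$,

$$R_n(\mathcal G)\ge\frac{\delta(1-\delta)-2/n}{1+\lceil C\ln n\rceil}.\qquad∎$$

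### C. Proof of Corollary 1

We first record a necessary condition:

$$\text{If }\Gamma=0,\ p>0,\text{ and }\lambda\text{ is Bayes for }p,\text{ then some }q\text{ has }\rho(q)=\rho(\lambda)\text{ and }p\cdot D(q)\le0.\tag{16}$$

Indeed, for each $\mu>0$, (2) gives a $q_\mu$ with $\rho(q_\mu)-\rho(\lambda)+\mu D(q_\mu)\le0$. Taking the inner product with $p$ gives $p\cdot D(q_\mu)\le0$. Any limit point $q$ as $\mu\to0$ satisfies $p\cdot D(q)\le0$ and $\rho(q)\le\rho(\lambda)$. The latter is an equality because $\lambda$ is Bayes and $p>0$.

If the conclusion of (16) is violated, then $\Gamma>0$, and deterministic filters fail by Proposition 1. For the positive assertions we use Theorem 3, part 2. A constant rule serves as $s_0$ whenever no row of $\Pi$ is a point mass.

*Part 1.* Take $Q=\Pi$. Then $\gamma_Q(s)=(\rho(s)-\rho(\mathrm{id}))/\beta$, where $\mathrm{id}$ is the identity rule. Every Bayes rule for $p$ therefore has $p\cdot\gamma_Q(s)\le0$.

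*Part 2.* If the off-diagonal entries are equal, (5) makes them smaller than the diagonal entries. Part 1 then applies.

Conversely, suppose that $\Gamma=0$, and fix $z\ne z'$. Let $p(x)$ be proportional to $\omega_x/\Pi(x,z)$. Here $\omega_z=\omega_{z'}=1$, and the other $\omega_x$ lie in $(1-\eta,1)$. For small $\eta$, (5) shows that $p$ has exactly two Bayes rules. One is the identity, and the other differs from it only by sending $z$ to $z'$.

Let $\lambda_u$ put weight $u$ on the second rule and $1-u$ on the first. The two rules have different vectors $\rho$, so $\lambda_u$ is the only distribution with vector $\rho(\lambda_u)$. By (16), $p\cdot D(\lambda_u)\le0$. Since $D(\lambda_0)=0$, differentiation at $u=0$ gives

$$\sum_x\omega_x\ln\frac{\Pi(x,z)}{\Pi(x,z')}\le0.$$

Exchanging $z$ and $z'$ gives the reverse inequality. Equality thus holds for all the allowed $\omega$. It follows that

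$$\Pi(x,z)=\Pi(x,z')\quad\text{for }x\notin\{z,z'\},\qquad\frac{\Pi(z,z)}{\Pi(z,z')}=\frac{\Pi(z',z')}{\Pi(z',z)}.$$

Each row is therefore constant off the diagonal, and all rows have the same ratio of diagonal to off-diagonal entries. Since the rows sum to one, all off-diagonal entries are equal.

*Part 3.* If $P_e=0$, some rule has zero loss and there is nothing to prove. Otherwise $0<P_e<1/2$, by full row rank. Let $\lambda$ be the maximum likelihood rule with ties broken uniformly. By symmetry $\rho(\lambda)=(P_e,P_e)$, so every Bayes risk is at most $P_e$. Both rows of $\Pi$ have entropy $H(Z|X)$.

Suppose that $H_b(P_e)\le H(Z|X)$. Then neither row is a point mass. Let $Q$ be the BSC with crossover probability $P_e$. Every Bayes rule $s$ for $p$ satisfies

$$p\cdot\gamma_Q(s)=-\ln(1-P_e)+\big(p\cdot\rho(s)\big)\ln\frac{1-P_e}{P_e}-H(Z|X)\le H_b(P_e)-H(Z|X)\le0,$$

so deterministic filters succeed.

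If instead $H_b(P_e)>H(Z|X)$, then every $q$ with $\rho(q)=\rho(\lambda)$ has $D(q)[x]=H_b(P_e)-H(Z|X)>0$ for both inputs. This violates the conclusion of (16) for the uniform $p$. ∎
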